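\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Logarithmic Law for Feedback-Free Chunked Codes\\ over Long Line Networks with Arbitrary Traffics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Chunked network Codes (CC) whose chunks are smaller than the length of the network. A message of $k$ vectors is sent, without feedback, over a line of $L$ links whose traffic is arbitrary but fixed in advance. For any fixed $\theta>0$, any chunk size $\alpha$ with $\log L\le\alpha\le L^{1-\theta}$, and $k\ge\alpha L^2$, we prove that the largest fraction of the capacity that a precoded CC can guarantee is $\Theta(1/\log L)$. This fraction is attained over the binary field by a new scheduling rule, whereas the usual random scheduling guarantees only $\Theta(\alpha/L)$. The converse holds for every outer code, every linear or nonlinear recoding within chunks, and every feedback-free scheduling rule that does not depend on the message. For nodes that only forward packets ($\alpha=1$), we show that the best fraction lies between $\Omega(1/\log^2L)$ and $O(1/\log L)$.
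\end{abstract}

\section{Introduction}
Random linear network codes (dense codes) achieve the capacity of a line network without feedback and without any knowledge of the traffic. Chunked codes (CC)~\cite{MHL} aim to keep these properties at a lower cost, by combining only packets that belong to the same chunk. The chunk size $\alpha$ determines both the work per packet and the length of the encoding vector. The basic design question is how much of the capacity a given $\alpha$ can secure over $L$ links.

The existing analyses of CC address this question for large chunks. Over arbitrary deterministic traffics, a precoded CC comes within a constant gap of the capacity when $\alpha$ is of order $L^3\log L$~\cite{HB11}. Heidarzadeh and Banihashemi~\cite{HB12,HB12J} bounded the coding delay under Bernoulli losses. Their conditions on $\alpha$ are in several cases as weak as $\Omega(L\log L)$, which led them to conclude that probabilistic traffics offer the better tradeoff. All of these results are sufficient conditions, and all assume that each node picks its chunks uniformly at random. The improved scheduling rules of~\cite{HBF} rely on feedback.

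Small chunks are well understood when the links are memoryless with known statistics. The chunks can then be sent one after another. A chunk size of order $\log L$ gives a constant fraction of the capacity, and a constant chunk size gives a fraction $\Theta(1/\log L)$~\cite{NFT,YWDZ}. This approach breaks down over an arbitrary traffic, where a node cannot tell when to move on to the next chunk.

In this paper, we optimize over all feedback-free scheduling rules for arbitrary traffics. Let $n$ be the capacity, in packets, that the traffic must supply to guarantee the delivery of $k\ge\alpha L^2$ message vectors with a fixed failure probability of at most $1/4$. Our contributions are as follows.
\begin{itemize}
\item We give a scheduling rule with which a precoded binary CC needs only $n=O(k\log L)$, provided that $\alpha\ge\log L$. Random scheduling needs $n=\Theta(kL/\alpha)$ for $\alpha\le L$. With $\alpha=1$, that is, with no coding at the interior nodes, the new rule needs $n=O(k\log^2L)$.
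\item We prove that $n=\Omega(\theta^3k\log L)$ is necessary whenever $\alpha\le L^{1-\theta}$. The bound applies to every feedback-free scheme in which the interior nodes recode within chunks and schedule independently of the message. It therefore covers overlapping chunks~\cite{SZK,HB11,EC} and batched sparse codes~\cite{BATS}.
\item The two bounds match in order for $\log L\le\alpha\le L^{1-\theta}$ with $\theta$ fixed. Thus, enlarging the chunks from $\log L$ to $L^{0.99}$ gains at most a constant factor. Moreover, a constant fraction of the capacity requires $\alpha\ge L^{1-o(1)}$ over arbitrary traffics, while $\alpha=O(\log L)$ suffices under known Bernoulli losses. The advantage of probabilistic traffics suggested in~\cite{HB12} is hence exponential in the chunk size, once the scheduling is optimized.
\end{itemize}

Several of our tools are classical. Weights proportional to $1,1/2,1/3,\dots$ are used over a single link in harmonic broadcasting~\cite{JT}, and are closely related to priority encoding~\cite{PET}. Our nodes order their chunks by the parking rule of Konheim and Weiss~\cite{KW}. The converse uses the Calder\'on--Zygmund decomposition at many heights, in the manner of Stein's converse to the Hardy--Littlewood maximal inequality~\cite{Stein}. We prove all the forms of these tools that we need.

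\section{Network Model and Problem Setup}
\subsection{Transmission and Loss Model}
The network has nodes $v_0,\dots,v_L$, where $L\ge2$, and link $i$ leads from $v_{i-1}$ to $v_i$. The source $v_0$ holds $k$ independent, uniformly distributed message vectors from a nonzero finite vector space $\mathcal F$ over $\mathbb F_2$. The sink $v_L$ has to recover them. A packet consists of a header and a payload in $\mathcal F$.

A \emph{traffic} specifies, for every link, finitely many transmission times, which of the packets are lost, and when the others arrive. Delays and reordering are allowed, and simultaneous events are put in a fixed order. The traffic is arbitrary, but it does not depend on the message or on the random choices of the code. The transmissions are \emph{deterministic regular} if every non-sink node transmits at every integer time up to some horizon.

A \emph{path} is a sequence of $L$ successful packets, one per link, each sent after the preceding one has arrived. As in~\cite{MHL,HB11}, the \emph{capacity} of a traffic is the largest number of pairwise disjoint paths.

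\subsection{Problem Setup}
A \emph{chunked scheme} with chunk size $\alpha$ has the following form.
\begin{enumerate}
\item An arbitrary outer code maps the message to any number of chunks, each consisting of $\alpha$ vectors of $\mathcal F$.
\item Each packet pertains to one chunk, or is empty. At the source, its payload is a function of that chunk. At an interior node, its payload is a function of the payloads received so far for that chunk.
\item The choice of the chunk, the choice of the function, and the header do not depend on the message. They may depend on randomness shared by all the nodes, on the node's own transmission times, and on the traffic of the upstream links. There is no feedback, so they depend on nothing else.
\end{enumerate}
In a \emph{CC}, there are $q$ chunks, and each payload is a uniformly random binary combination of what the node holds for the chosen chunk. The encoding vector, in $\mathbb F_2^\alpha$, is placed in the header. A CC whose chunks are produced by an erasure code is a \emph{CC with precoding} (CCP).

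We say that a scheme \emph{works at capacity $n$} with failure probability $\epsilon$ if, over every traffic of capacity at least $n$, the sink recovers the message with probability (w.p.) at least $1-\epsilon$. A truncated traffic is again a traffic. Hence, w.p.\ at least $1-\epsilon$, the coding delay of such a scheme is at most the time at which the capacity reaches $n$.

Let $n^*(k,\alpha,L)$ be the least integer $n$ at which some chunked scheme works with failure probability $1/4$. Then $k/n^*$ is the largest fraction of the capacity that can be guaranteed. We write $\log$ for the binary logarithm and $H_m=\sum_{j=1}^m1/j$.

\section{Arbitrary Deterministic Traffics: Upper Bounds}\label{sec:upper}
We begin with random scheduling, which serves as the baseline. We then describe the new rule and combine it with a precode.

\subsection{CC with Random Scheduling}
The first part of the next lemma is a direct application of Haeupler's projection argument~\cite{Hae}.

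\begin{lemma}\label{lem:random}
Consider a CC in which every transmission picks one of the $q$ chunks uniformly and independently, and let $0<\delta<1$.
\begin{enumerate}
\item[(i)] Over a traffic of capacity $n\ge4q(\alpha+L+\ln(1/\delta))$, a given chunk is undecodable w.p.\ at most $\delta$.
\item[(ii)] Over $n$ time units of lossless regular transmissions, the expected number of chunks for which the sink receives a nonzero encoding vector is at most $e(1+n/L)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Fix a nonzero $u\in\mathbb F_2^\alpha$. A node \emph{knows} $u$ if it holds an encoding vector of the chunk that is not orthogonal to $u$. Reveal the packets in the order of arrival. Call a packet a trial if its sender knew $u$ when sending it and its receiver does not yet know $u$. Given the past, each trial informs its receiver w.p.\ $1/(2q)$.

If the sink never knows $u$, then every path contains a trial, and fewer than $L$ trials succeed. This has probability at most $\Pr\{\mathrm{Bin}(n,1/(2q))<L\}\le2^Le^{-n/(4q)}$. A union bound over $u$ gives the claim.

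(ii) The chunk must be picked on links $1,\dots,L$ at some times $t_1\le\dots\le t_L\le n$. Put $x=e(1+n/L)$. There are $\binom{n+L-1}{L}\le x^L$ such sequences, so the probability is at most $\min\{1,(x/q)^L\}\le x/q$.
\end{IEEEproof}

Thus, when $k/\alpha$ is large, a CCP with random scheduling needs a capacity of $\Theta(k(1+L/\alpha))$.

\subsection{CC with Stack Scheduling}
Fix $0<\gamma,\delta<1$, and set
\begin{equation}\label{eq:param}
K=\lceil2L/\gamma\rceil,\qquad N=K^2,\qquad t=\lceil\log(2L/\delta)\rceil,\qquad w=\bigl(\sqrt{\alpha+t}+\sqrt{2t}\bigr)^2 .
\end{equation}
Let $q$ be a multiple of $N$, divide the chunks into $N$ \emph{groups} of equal size, and put $b=\lceil wqH_N/N\rceil$.

Every node keeps an ordered list of distinct groups. The list of the source contains all $N$ groups from the start, and the other lists start empty. The \emph{height} of a node is the length of its list, rounded down to a multiple of $K$. \emph{Stack scheduling} consists of the following two rules.

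\emph{Transmission.} A node of height $y>0$ draws a position $p\in\{1,\dots,y\}$ w.p.
\begin{equation}\label{eq:harmonic}
\frac{1}{(y-p+1)H_y}.
\end{equation}
It then draws a uniform chunk from the group at position $p$ of its list, and sends a random combination for this chunk. The header holds $y$, $p$, the index of the chunk, and the encoding vector. We call $y$ the height of the packet. A node of height $0$ sends empty packets, which are ignored.

\emph{Reception.} For each $y$, the receiver divides the packets of height $y$, in the order of arrival, into \emph{rounds} of $b$ packets. When a round of height $y$ is completed, the receiver \emph{takes} the largest position $p\le y$ that it has not taken before, if there is one. It appends the group at position $p$ of the sender's list to its own list.\footnote{The receiver learns the name of this group from any packet that carries position $p$ and a chunk index. Until then it keeps a placeholder. If it draws the placeholder for transmission, it sends an empty packet that still carries its height. This does not affect the heights or the rounds.}

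The heights, the rounds and the lists depend only on the traffic, and not on the random draws. Rounding the heights ensures that there are only $K$ incomplete rounds at a node, however slow its incoming link is. The first of the next two lemmas shows that the lists fill up. The second shows that a group is appended only after it has had enough chances to be received.

\begin{lemma}\label{lem:progress}
If the capacity of the traffic is at least $b(N+2KL)$, then the list of the sink eventually contains all $N$ groups.
\end{lemma}
\begin{IEEEproof}
Suppose that it does not. We define times $\tau_L,\dots,\tau_0$, starting from $\tau_L=\infty$. Given $\tau_i$, let $z_i$ be the length of the list of $v_i$ just before $\tau_i$, and assume inductively that $z_i<N$. Let $m_i+1$ be the smallest position that $v_i$ has not taken by then, so that $m_i\le z_i<N$. Let $\tau_{i-1}$ be the moment at which the height of $v_{i-1}$ first exceeds $m_i$, or $\infty$ if it never does. In particular, $\tau_0$ precedes all the transmissions. For $i\ge2$, the height of $v_{i-1}$ just before $\tau_{i-1}$ is at most $m_i$. Hence
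\[
z_{i-1}<m_i+K\qquad\text{and}\qquad z_{i-1}<N,
\]
and the induction continues.

Let $\mathcal C_i$ be the set of packets on link $i$ that are sent after $\tau_{i-1}$ and arrive before $\tau_i$. Every path meets some $\mathcal C_i$: take the largest $i$ for which its packet on link $i$ is sent after $\tau_{i-1}$.

The packets of $\mathcal C_i$ have heights larger than $m_i$. Position $m_i+1$ is free until $\tau_i$, so every round of such a height that is completed before $\tau_i$ takes a position larger than $m_i$. Since positions $1,\dots,m_i$ are taken as well, there are at most $z_i-m_i$ such rounds. Each of the $K$ positive heights has fewer than $b$ packets in an incomplete round. Therefore $|\mathcal C_i|<b(z_i-m_i+K)$, and the capacity is at most
\[
\sum_{i=1}^L|\mathcal C_i|<b\Bigl(z_L-m_1+\sum_{i=2}^L(z_{i-1}-m_i)+KL\Bigr)<b(N+2KL).
\]
This is a contradiction.
\end{IEEEproof}

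\begin{lemma}\label{lem:exposure}
At the moment when a node takes position $p$, it has received a set of packets whose heights $y_j$ satisfy $y_j\ge p$ and
\[
\sum_j\frac{1}{y_j-p+1}\ge b .
\]
\end{lemma}
\begin{IEEEproof}
Let $p,p+1,\dots,p'$ be the longest run of taken positions that starts at $p$, immediately after $p$ is taken. Each position of the run was taken by a different round. The height $y$ of such a round is at least $p$. It is also at most $p'$, since otherwise the free position $p'+1\le y$ would have been preferred. These rounds contain $b(p'-p+1)$ packets, and each contributes at least $1/(p'-p+1)$ to the sum.
\end{IEEEproof}

\begin{theorem}\label{thm:cc}
Consider a CC with stack scheduling and the parameters~\eqref{eq:param}, where $q$ is a multiple of $N$. Over every traffic of capacity at least
\[
(1+\gamma)(w+1)\,qH_N,
\]
each chunk is undecodable at the sink w.p.\ at most $\delta$.
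\end{theorem}
\begin{IEEEproof}
We have $2KL\le\gamma N$ and $bN\le wqH_N+N\le(w+1)qH_N$, so Lemma~\ref{lem:progress} applies. Every group is therefore appended by every non-source node.

Fix a chunk $c$, and let $g$ be its group. Let $A_i$ be the event that, when $v_i$ appends $g$, it knows the name of this group and holds $\alpha$ linearly independent encoding vectors of $c$. Let $A_0$ be the sure event. Condition on any choices of the nodes upstream of $v_{i-1}$ for which $A_{i-1}$ holds. Let $p$ be the position of $g$ in the list of $v_{i-1}$, and consider the packets that Lemma~\ref{lem:exposure} provides when $v_i$ takes $p$. This set of packets is determined by the traffic.

All of these packets were sent after $v_{i-1}$ had $g$ in its list. By~\eqref{eq:harmonic}, the $j$th of them pertains to $c$ w.p.\ at least $N/(qH_N(y_j-p+1))$, independently of the others. If it does, its encoding vector is uniform in $\mathbb F_2^\alpha$. The number $X$ of those that pertain to $c$ thus has mean at least $bN/(qH_N)\ge w$. Since $w-(\alpha+t)\ge\sqrt{2tw}$, the Chernoff bound gives
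\[
\Pr\{X<\alpha+t\}\le\exp\bigl(-(w-\alpha-t)^2/(2w)\bigr)\le2^{-t}.
\]
Further, $\alpha+t$ independent uniform vectors fail to span $\mathbb F_2^\alpha$ w.p.\ at most $2^{-t}$, by a union bound over the hyperplanes. Any one of these packets also reveals the name of $g$. Hence $A_i$ fails with conditional probability at most $2^{1-t}\le\delta/L$. Summing over the links completes the proof.
\end{IEEEproof}

The header has $\alpha+O(\log q)$ bits. If nodes store only linearly independent packets, each transmission takes at most $\alpha$ packet additions. For $\alpha=1$, a node can send the stored packet itself instead of a random multiple of it, and the proof is unchanged. The interior nodes then only forward packets.

\subsection{CC with Precoding}
Taking $\delta=\epsilon/q$ in Theorem~\ref{thm:cc} gives a stand-alone CC with failure probability $\epsilon$. A precode removes the resulting dependence of $w$ on the message size.

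\begin{theorem}\label{thm:ccp}
There is an absolute constant $C$ with the following property. For all $\alpha\ge1$, $L\ge2$, $k\ge\alpha L^2$ and $0<\epsilon<1$, some binary CCP with stack scheduling works at capacity
\[
Ck\log L\,\Bigl(1+\frac{\log(L/\epsilon)}{\alpha}\Bigr)
\]
with failure probability $\epsilon$. If $\epsilon$ is fixed, and $L$, $\alpha/\log L$ and $k/(\alpha L^2)$ all tend to infinity, then a capacity of $(2+o(1))k\ln L$ suffices.
\end{theorem}
\begin{IEEEproof}
Let $\gamma\le1/10$ and $\delta=\gamma\epsilon$, and let $h$ be the binary entropy function. Let $q$ be the least multiple of $N$ with $q\alpha\ge k/(1-h(\gamma))$. By the Gilbert--Varshamov bound, there is a binary linear code of length $q\alpha$, dimension $k$, and minimum distance larger than $\gamma q\alpha$. Apply it to the message vectors, and divide the output into $q$ chunks.

By Theorem~\ref{thm:cc} and Markov's inequality, more than $\gamma q$ chunks are undecodable w.p.\ at most $\epsilon$. Otherwise, the precode recovers the message. The required capacity is at most
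\[
(1+\gamma)\,\frac{w+1}{\alpha}\Bigl(\frac{k}{1-h(\gamma)}+\alpha N\Bigr)H_N .
\]
For $\gamma=1/10$, we have $\alpha N\le400k$, $H_N=O(\log L)$ and $w=O(\alpha+\log(L/\epsilon))$. This proves the first claim. For the second, let $\gamma\to0$ slowly enough that $\alpha N=o(k)$ and $\log(1/\gamma)=o(\log L)$. Then $w+1\sim\alpha$ and $H_N\sim2\ln L$.
\end{IEEEproof}

\section{Deterministic Regular Transmissions and Bursty Losses: Lower Bound}\label{sec:lower}
We now fix an arbitrary chunked scheme and construct a bad traffic for it, one link at a time. Each link is silent for a while and then delivers a burst of packets. We show that a node carrying too much information cannot be prepared for every burst length. For some length, its information is therefore pushed toward the end of the next node's sequence of arrivals, and this cannot happen on $L-1$ links in a row.

All the traffics of this section have zero delay and exactly $n$ successful packets on each link.

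\subsection{Useful Packets}
For every chunk $c$, set $r_{0,c}=\alpha$. For $i\ge1$, let $r_{i,c}$ be a counter that starts at $0$. An arrival of a packet of $c$ at $v_i$ is \emph{useful} if $r_{i,c}<r_{i-1,c}$ at that moment, and in that case $r_{i,c}$ increases by one. Thus $r_{i,c}\le r_{i-1,c}\le\alpha$ at all times. Let $F_i$ be the total number of useful arrivals at $v_i$. These numbers do not depend on the message, and $n\ge F_1\ge\dots\ge F_L$.

\begin{lemma}\label{lem:useful}
If the sink recovers the message w.p.\ at least $3/4$, then $\Pr\{F_L\ge k\}\ge1/2$.
\end{lemma}
\begin{IEEEproof}
Fix the randomness of the scheme. We claim that, at all times, the payloads that $v_i$ has received for $c$ are a fixed function of a list of $r_{i,c}$ vectors of $\mathcal F$. At the source, the list is the chunk itself. On a useful arrival at $v_i$, append the payload to the list of $v_i$. On any other arrival, $r_{i,c}=r_{i-1,c}$. Everything that $v_i$ has received for $c$ is a function of what $v_{i-1}$ holds for $c$, so we may replace the list of $v_i$ by the current list of $v_{i-1}$. This proves the claim.

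The observation of the sink thus takes at most $|\mathcal F|^{F_L}$ values. If $F_L<k$, the conditional probability of correct decoding is at most $1/2$, and the lemma follows.
\end{IEEEproof}

We refer to the useful arrivals at a node as its \emph{items}. The \emph{index} of an item is $x$ if it is the $x$th of all the $n$ arrivals at that node. The items of chunk $c$ at $v_i$ wait in a queue of length $r_{i,c}-r_{i+1,c}$. Each useful arrival of $c$ at $v_{i+1}$ \emph{removes} the oldest of them. Define
\[
\Phi_i=\sum_{\text{items at }v_i}(n+1-\text{index}),\qquad\text{so that}\qquad 0\le\Phi_i\le n^2 .
\]

\subsection{Burst Links}
Every non-sink node transmits at all the integer times up to $(n+1)^L$. The successful packets on link $i$ will be sent at multiples of $(n+1)^{L-i}$. On link $1$, they are sent at the first $n$ positive multiples.

Suppose that links $1,\dots,i$ have been fixed, where $i<L$. If the $x$th arrival at $v_i$ occurs at time $T$, call the transmissions of $v_i$ at the times $T+j(n+1)^{L-i-1}$, $1\le j\le n$, the \emph{candidates} of $x$. They all precede the next arrival. Let $\mu_x(c)$ be the fraction of the candidates of $x$ that pertain to chunk $c$, and put $\mu_x(c)=0$ for $x>n$. Then
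\begin{equation}\label{eq:budget}
\sum_x\sum_c\mu_x(c)\le n .
\end{equation}
The items at $v_i$ and the numbers $\mu_x(c)$ are functions of the randomness of the scheme. Since there is no feedback, they do not depend on the losses of link $i+1$.

A \emph{burst link} of period $\Delta\le n$ is generated as follows, independently of the scheme. Choose a uniform residue modulo $\Delta$. The \emph{burst points} are the indices $x\in[1,n]$ with this residue, together with $n$. For each burst point $x$, let $x^-$ be the preceding one, or $0$ if there is none. A uniformly chosen set of $x-x^-\le\Delta$ candidates of $x$ is successful, and all the other packets on the link are lost.

The $j$th successful packet on such a link is sent after the $j$th arrival at its sender. A traffic whose links $2,\dots,L$ are burst links therefore has capacity $n$.

Let link $i+1$ be a burst link of period $\Delta$, and fix an integer $\kappa\ge1$. An item of index $x$ at $v_i$ is \emph{slow} if $x+\kappa\Delta\le n$ and the item is not removed at any burst point $x'\le x+\kappa\Delta$.

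\begin{lemma}\label{lem:potential}
If $Z$ items at $v_i$ are slow, then $\Phi_i-\Phi_{i+1}\ge\Delta(\kappa Z-F_i)$.
\end{lemma}
\begin{IEEEproof}
Assign to each item at $v_i$ a new index: the index of the arrival that removes it, or $n+1$ if it is never removed. Then $\Phi_i-\Phi_{i+1}$ is the total increase of the indices. The packets delivered at a burst point $x'$ have indices larger than $x'-\Delta$. An item of index $x$ can be removed only at a point $x'\ge x$. Hence every index increases by at least $-\Delta$, and the index of a slow item increases by at least $\kappa\Delta-\Delta$.
\end{IEEEproof}

For an interval of integers $I=(a,a+\Delta]$, write $I^+=(a,a+(\kappa+1)\Delta]$.

\begin{lemma}\label{lem:slow}
Fix the randomness of the scheme. Let $Q$ be the set of items of chunk $c$ at $v_i$ whose indices lie in an interval $I$ of length $\Delta$, and suppose that $I^+\subseteq[1,n-1]$. Over the choice of a burst link of period $\Delta$, the expected number of slow items in $Q$ is at least
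\[
|Q|-\sum_{x\in I^+}\min\{|Q|/\Delta,\ \mu_x(c)\}.
\]
\end{lemma}
\begin{IEEEproof}
An item of $Q$ that is not slow is removed at a burst point in $I^+$. Each $x\in I^+$ is a burst point w.p.\ $1/\Delta$. If it is, the number $X$ of packets of $c$ delivered at $x$ has mean at most $\Delta\mu_x(c)$. These packets remove at most $\min\{|Q|,X\}$ items of $Q$, and $\E\min\{|Q|,X\}\le\min\{|Q|,\Delta\mu_x(c)\}$. Summing over $x$ gives the claim.
\end{IEEEproof}

\subsection{The Choice of the Period}
Let $0<\theta\le1$, $\alpha\le L^{1-\theta}$ and $n\ge L$. Let $\kappa$ be the least positive integer with $\kappa\ge(48/\theta)\log(8(\kappa+1))$, so that $\kappa=O(\theta^{-1}\log(2/\theta))$. Put
\[
B=8(\kappa+1),\qquad\Lambda=L^{\theta/4},\qquad S=\Bigl\lceil\frac{\log\Lambda}{\log B}\Bigr\rceil .
\]
These choices give
\begin{equation}\label{eq:S}
S\ge\frac{\theta\log L}{4\log B},\qquad\kappa S\ge12\log L,\qquad B^{S-1}\le\Lambda,\qquad S\le1+\log\Lambda .
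\end{equation}

\begin{lemma}\label{lem:step}
Suppose that $S>4B$, that links $1,\dots,i$ are fixed for some $i<L$, and that $\E F_i\ge4Bn/S$. Then there is a fixed realization of a burst link $i+1$ for which
\[
\E\Phi_i-\E\Phi_{i+1}\ge\frac{4B\Lambda}{S}\cdot\frac{n^2}{L}.
\]
\end{lemma}
\begin{IEEEproof}
By $S>4B$ and~\eqref{eq:S}, we have $\Lambda>4$ and $\kappa S<S^2\le(1+\log\Lambda)^2\le64\Lambda$. Let $\Delta_{\min}$ be the smallest power of two that is at least $n\Lambda/L$, and let $\Delta_{\max}$ be the largest power of two that is at most $n/\Lambda$. Define the thresholds
\[
\lambda_s=B^s\alpha/\Delta_{\max},\qquad-1\le s\le S-1 .
\]
For $0\le s\le S-1$, we have
\begin{equation}\label{eq:range}
\lambda_s\Delta_{\max}\ge\alpha\qquad\text{and}\qquad\lambda_s\Delta_{\min}\le\Lambda L^{1-\theta}\,\frac{2n\Lambda/L}{n/(2\Lambda)}=\frac4\Lambda<1 .
\end{equation}
In the first three steps below, the randomness of the scheme is fixed.

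\emph{Step 1: Clusters.} Consider the dyadic intervals $(j\Delta,(j+1)\Delta]$, where $j\ge0$ and $\Delta$ is a power of two between $\Delta_{\min}$ and $\Delta_{\max}$. Fix a chunk $c$ and $0\le s\le S-1$. Call such an interval $I$ \emph{heavy} if it contains the indices of more than $\lambda_s|I|$ items of $c$. By~\eqref{eq:range}, every item of $c$ lies in a heavy interval of length $\Delta_{\min}$. Since $c$ has at most $\alpha$ items, no interval of length $\Delta_{\max}$ is heavy.

The maximal heavy intervals are disjoint and cover all the items of $c$. The set $Q$ of items of $c$ in a maximal heavy interval $I$ is called a $(c,s)$-\emph{cluster} of length $|I|$. The dyadic parent of $I$ is not heavy, so
\begin{equation}\label{eq:cz}
\lambda_s|I|<|Q|\le2\lambda_s|I| .
\end{equation}
As $B>2$, a pair $(c,I)$ satisfies~\eqref{eq:cz} for at most one $s$. The clusters of any one length, over all $c$ and $s$, are therefore pairwise disjoint.

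\emph{Step 2: Few clusters are served.} Cut $\mu_x(c)$ into the layers
\[
\nu^s_x(c)=\min\{\mu_x(c),2\lambda_s\}-\min\{\mu_x(c),2\lambda_{s-1}\},\qquad0\le s\le S-1 .
\]
They are nonnegative, and their sum over $s$ is at most $\mu_x(c)$. A $(c,s)$-cluster with interval $I$ is \emph{served} if
\[
\sum_{x\in I^+}\nu^s_x(c)>\lambda_s|I|/4 .
\]
Fix $c$ and $s$, and consider the intervals $I^+$ of the served $(c,s)$-clusters. Choose a minimal subfamily with the same union. No point lies in three of its members, since among three intervals with a common point, one is covered by the other two. Each member satisfies
\[
|I^+|=(\kappa+1)|I|<\frac{4(\kappa+1)}{\lambda_s}\sum_{x\in I^+}\nu_x^s(c).
\]
The union thus has at most $(B/\lambda_s)\sum_x\nu^s_x(c)$ points. It contains the disjoint intervals $I$ of all the served $(c,s)$-clusters. By~\eqref{eq:cz}, these clusters have at most $2B\sum_x\nu_x^s(c)$ items in total. Summing over $c$ and $s$ and using~\eqref{eq:budget}, the sizes of all the served clusters add up to at most $2Bn$.

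Let $U(\Delta)$ be the total size of the unserved clusters of length $\Delta$. Every item lies in exactly one cluster for each $s$, so
\begin{equation}\label{eq:U}
\sum_\Delta U(\Delta)\ge SF_i-2Bn .
\end{equation}

\emph{Step 3: Unserved clusters are slow.} Let $Q$ be an unserved $(c,s)$-cluster whose interval $I$ has length $\Delta$. By~\eqref{eq:cz},
\[
\sum_{x\in I^+}\min\{|Q|/\Delta,\mu_x(c)\}\le\sum_{x\in I^+}\bigl(2\lambda_{s-1}+\nu^s_x(c)\bigr)\le\frac{2(\kappa+1)\lambda_s\Delta}{B}+\frac{\lambda_s\Delta}{4}<\frac{|Q|}2 .
\]
If $I^+\subseteq[1,n-1]$, Lemma~\ref{lem:slow} shows that a burst link of period $\Delta$ makes at least half of $Q$ slow, in expectation. The remaining clusters of length $\Delta$ lie in the last $(\kappa+1)\Delta$ indices, and so have at most $(\kappa+1)\Delta$ items in total. The expected number of slow items is hence at least
\begin{equation}\label{eq:Z}
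\tfrac12\bigl(U(\Delta)-(\kappa+1)\Delta\bigr).
\end{equation}

\emph{Step 4: Averaging.} Put $f=\E F_i\ge4Bn/S$. By~\eqref{eq:U}, $\sum_\Delta\E U(\Delta)\ge Sf/2$. There are at most $\log(\Delta_{\max}/\Delta_{\min})\le\log L$ possible lengths. So there is a length $\Delta$, not depending on the randomness of the scheme, with
\[
\E U(\Delta)\ge\frac{Sf}{2\log L}\ge\frac{6f}\kappa .
\]
Moreover, $\kappa S\le64\Lambda$ gives $\kappa(\kappa+1)\Delta/2\le\kappa Bn/(16\Lambda)\le4Bn/S\le f$. For a random burst link of period $\Delta$, Lemma~\ref{lem:potential} and~\eqref{eq:Z} now yield
\[
\E\Phi_i-\E\Phi_{i+1}\ge\Delta(3f-f-f)\ge\Delta_{\min}f\ge\frac{n\Lambda}L\cdot\frac{4Bn}S .
\]
The burst link is independent of the scheme, so some fixed realization of it satisfies the same inequality.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $0<\theta\le1$, $L\ge2$, $1\le\alpha\le L^{1-\theta}$ and $k\ge L$. If a chunked scheme with chunk size $\alpha$ works at an integer capacity $n$ with failure probability $1/4$, then
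\[
n\ge c_0\,\theta^3k\log L .
\]
This holds even if the scheme is only required to work over traffics with deterministic regular transmissions, zero delay and arbitrary losses.
\end{theorem}
\begin{IEEEproof}
Applying Lemma~\ref{lem:useful} to any traffic made of burst links gives $n\ge k\ge L$. We claim that some such traffic has $\E F_L\le4Bn/S$. This is trivial if $S\le4B$, so assume that $S>4B$.

Fix links $2,3,\dots$ in turn by Lemma~\ref{lem:step}, for as long as $\E F_i\ge4Bn/S$. If this continued through all of $i=1,\dots,L-1$, then, since $S\le1+\log\Lambda<2B\Lambda$,
\[
\E\Phi_L\le n^2-\frac{L-1}L\cdot\frac{4B\Lambda}S\,n^2<0,
\]
which is impossible. Hence $\E F_i<4Bn/S$ for some $i$. Complete the traffic with arbitrary burst links. The claim follows from $F_L\le F_i$.

This traffic has capacity $n$, so Lemma~\ref{lem:useful} gives $k/2\le\E F_L\le4Bn/S$. By~\eqref{eq:S},
\[
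n\ge\frac{kS}{8B}\ge\frac{\theta\,k\log L}{32B\log B}.
\]
Finally, $B\log B=O(\theta^{-1}\log^2(2/\theta))=O(\theta^{-2})$.
\end{IEEEproof}

Theorems~\ref{thm:ccp} and~\ref{thm:lower} together give the main result.

\begin{corollary}\label{cor:main}
Fix $0<\theta<1$. For all $L\ge2$, $\log L\le\alpha\le L^{1-\theta}$ and $k\ge\alpha L^2$,
\[
n^*(k,\alpha,L)=\Theta(k\log L),
\]
where the implied constants depend only on $\theta$.
\end{corollary}

\section{Discussion}
Table~\ref{tab} lists the ratio of the required capacity to the message size, for large $k$ and a fixed failure probability of at most $1/4$. The first row concerns identical links with a fixed, known erasure probability in $(0,1)$, and batched codes in the sense of~\cite{NFT,YWDZ}. The second row follows from Lemma~\ref{lem:random}. The third follows from Theorems~\ref{thm:ccp} and~\ref{thm:lower} and, in its last column, from Lemma~\ref{lem:random}.

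\begin{table}[ht]
\caption{Required Capacity per Message Vector over a Line of $L$ Links without Feedback ($\theta$ Fixed)}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|c|}
\hline
Traffic & Scheduling & $\alpha=O(1)$ & $\log L\le\alpha\le L^{1-\theta}$ & $\alpha\ge L$\\
\hline
Known Bernoulli losses & Sequential~\cite{NFT,YWDZ} & $\Theta(\log L)$ & $\Theta(1)$ & $\Theta(1)$\\
\hline
Arbitrary deterministic & Random & $\Theta(L)$ & $\Theta(L/\alpha)$ & $\Theta(1)$\\
\hline
Arbitrary deterministic & Optimal & $\Omega(\log L)$, $O(\log^2L)$ & $\Theta(\log L)$ & $\Theta(1)$\\
\hline
\end{tabular}
\end{table}

The last two rows show that the polynomial loss of small chunks over long networks is caused by random scheduling. What remains under the best scheduling is a factor of order $\log L$, which the outer code cannot remove and which does not shrink in order until $\alpha=L^{1-o(1)}$. The proof explains this factor. A node has to prepare for bursts of order $\log L$ different lengths, and with small chunks, different lengths call for different transmissions.

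The first and the last rows separate the two kinds of traffic compared in~\cite{HB12}. At $\alpha=\lceil\log L\rceil$, their rates differ by a factor of $\Theta(\log L)$. For a fixed fraction of the capacity over arbitrary traffics, Theorem~\ref{thm:lower} requires $\alpha\ge L^{1-O((\log L)^{-1/3})}$.

The results leave some questions open. We have not determined the order of $n^*$ for $\alpha=o(\log L)$, which includes pure forwarding, or for $\alpha=L^{1-o(1)}$ with $\alpha=o(L)$. The traffics of Section~\ref{sec:lower} lose almost all of their packets, and we have not proved the lower bound for traffics whose average loss rate is bounded away from one. Finally, the lower bound does not apply to schemes in which the interior nodes combine packets of different chunks.

\begin{thebibliography}{15}
\bibitem{MHL} P.~Maymounkov, N.~J.~A. Harvey, and D.~S. Lun, ``Methods for efficient network coding,'' in \emph{Proc. 44th Allerton Conf. on Communication, Control, and Computing}, 2006.
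\bibitem{HB11} A.~Heidarzadeh and A.~H. Banihashemi, ``Network codes with overlapping chunks over line networks: A case for linear-time codes,'' arXiv:1105.5736, 2011.
\bibitem{HB12} A.~Heidarzadeh and A.~H. Banihashemi, ``Coding delay analysis of chunked codes over line networks,'' arXiv:1203.1643, 2012.
\bibitem{HB12J} A.~Heidarzadeh and A.~H. Banihashemi, ``Coding delay analysis of dense and chunked network codes over line networks,'' arXiv:1207.6052, 2012.
\bibitem{HBF} A.~Heidarzadeh and A.~H. Banihashemi, ``Efficient feedback-based scheduling policies for chunked network codes over networks with loss and delay,'' arXiv:1207.4711, 2012.
\bibitem{NFT} U.~Niesen, C.~Fragouli, and D.~Tuninetti, ``On the capacity of line networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~11, 2007.
\bibitem{YWDZ} S.~Yang, J.~Wang, Y.~Dong, and Y.~Zhang, ``Capacity scalability of line networks with batched codes,'' arXiv:2105.07669, 2021.
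\bibitem{SZK} D.~Silva, W.~Zeng, and F.~R. Kschischang, ``Sparse network coding with overlapping classes,'' in \emph{Proc. NetCod}, 2009.
\bibitem{EC} B.~Tang, S.~Yang, B.~Ye, Y.~Yin, and S.~Lu, ``Expander chunked codes,'' arXiv:1307.5664, 2013.
\bibitem{BATS} S.~Yang and R.~W. Yeung, ``Batched sparse codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014.
\bibitem{JT} L.-S. Juhn and L.-M. Tseng, ``Harmonic broadcasting for video-on-demand service,'' \emph{IEEE Trans. Broadcast.}, vol.~43, no.~3, 1997.
\bibitem{PET} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{KW} A.~G. Konheim and B.~Weiss, ``An occupancy discipline and applications,'' \emph{SIAM J. Appl. Math.}, vol.~14, no.~6, 1966.
\bibitem{Stein} E.~M. Stein, ``Note on the class $L\log L$,'' \emph{Studia Math.}, vol.~32, 1969.
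\bibitem{Hae} B.~Haeupler, ``Analyzing network coding gossip made easy,'' in \emph{Proc. 43rd ACM Symp. on Theory of Computing}, 2011.
\end{thebibliography}

\end{document}
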